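# How Many Random Facets Can a Simplex Algorithm Afford to Fix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the following step for linear programming: choose $k$ of the $d$ facets at the current vertex uniformly at random, and move to the optimal vertex of their intersection. For $1\le k\le d/2$ and simple $d$-polytopes with at most $2d$ facets, the worst-case expected number of steps lies between

$$2^{\,ck/\log(2+k/\log d)}\qquad\text{and}\qquad 8\cdot 3^k,$$

where $c>0$ is an absolute constant. It is therefore polynomial exactly when $k=O(\log d)$. For $k=\lfloor d/2\rfloor$, where a heuristic of Kalai predicted $O(\log d)$ steps, it is $2^{\Omega(d/\log d)}$.

## 1 Introduction

In 1992 Kalai [11] and Matoušek, Sharir and Welzl [14] found subexponential randomized simplex algorithms. The simplest one chooses a random facet containing the current vertex, optimizes over it recursively, and repeats. Its outer loop is short. The cost comes from the depth of the recursion, which removes only one dimension at each level.

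It is tempting to remove many dimensions at once. Let $P$ be a simple $d$-polytope with a linear objective function that separates its vertices. The best vertex of a face is its *top*. A *round* is the following operation.

**Choose $k$ of the $d$ facets containing the current vertex, uniformly at random. Move to the top of their intersection.**

Repeating rounds is the external loop of Kalai's algorithm $\mathcal D(r)$, with $r=d-k$ [11, Section 6], [12]. The case $k=1$ is the outer loop of Random-Facet, and $k=d-1$ is Random-Edge. Kalai singled out the codimension $k\approx d^2/n$, where $n$ is the number of constraints, and called the resulting algorithm $\mathcal E$. For this $k$, well-chosen faces lead to the top in $O(n/d)$ rounds. He suggested on heuristic grounds that random faces need only $O((n/d)\log n)$ rounds. He also noted that this would give a quasi-polynomial strong algorithm for linear programming.

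We ask how the number of rounds depends on $k$. *If optimizing over the chosen face is free, how many facets can be fixed at random before the number of rounds ceases to be polynomial?* We know of no earlier analysis of random rounds for $1<k<d-1$.

Let $\rho(d,n,k)$ be the largest expected number of rounds needed to reach the top, over all simple $d$-polytopes with at most $n$ facets, all objective functions as above and all starting vertices. Logarithms are to base 2.

**Theorem 1** *There is an absolute constant $c>0$ such that for $1\le k\le d/2$ and $n\ge 2d$,*

$$2^{\ell}\ \le\ \rho(d,n,k)\ \le\ 8\binom nk\Big/\binom dk,\qquad \ell=\frac{ck}{\log(2+k/\log d)}. \tag{1}$$

*When $k$ exceeds an absolute constant, there is an instance with at most $2d$ facets that takes at least $2^\ell$ rounds with probability at least $1-2^{-\ell}$.*

The upper bound is at most $8(2n/d)^k$, and at most $8\cdot3^k$ for $n=2d$. We obtain two consequences.

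* For $2d\le n=O(d)$ and $k\le d/2$, the number of rounds is polynomial **if and only if $k=O(\log d)$**. Throughout this range, (1) determines the exponent up to a logarithmic factor.
* The heuristic for $\mathcal E$ is false. For $n=2d$ its external loop alone can take $2^{\Omega(d/\log d)}$ rounds, far more than the total number of pivots of Random-Facet. The loop is not quasi-polynomial anywhere in the range $2d\le n\le d^{2-\eta}$, for fixed $\eta>0$.

In outline, our polytope runs a counter. The value of the counter is recorded, through an error-correcting code, in the facets containing the current vertex. A random set of $k$ facets retains enough of this record to exclude all values beyond the next one.

There are two difficulties. First, optimization damages the record that restrains it. We therefore keep several records which take turns, and the objective function repairs those that are resting. Second, a fixed facet cannot be rewritten, so the counter sometimes has to wait. While it waits the turns must go on. They are supplied by a second, much shorter counter, which decides by majority and almost never waits.

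Section 2 proves the upper bound. The polytope is built in Section 3 and analysed in Section 4. Section 5 discusses earlier work and the sources of our tools.

## 2 A quick way to the top when few facets are fixed

The argument extends Kalai's count of active facets [11] to faces of higher codimension.

**Theorem 2** *For $1\le k\le d/2$ we have $\rho(d,n,k)\le 8\binom nk/\binom dk$.*

**Proof:** Call a set of $k$ facets *active* if its intersection contains a vertex better than the current one. A set that is not active never becomes active.

Suppose that the current vertex $v$ is not optimal, and put $N=\binom dk$. Some improving edge leaves a facet $F$ at $v$, and every $k$-set at $v$ which avoids $F$ is active. Thus there are $N'\ge N/2$ active sets at $v$. Order them by increasing value of their tops. Choosing the $i$-th makes at least $i$ sets inactive. A round therefore removes at least $N'^2/(2N)\ge N/8$ active sets in expectation, and there are at most $\binom nk$ to remove. ∎

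## 3 How to keep away from the top – the polytope

The construction has positive integer parameters $L,b,W$, with $L$ a large multiple of 4. It also has two small parameters $0<\epsilon\ll\omega\ll1$. Put $\delta=1/4000$.

**Part I: a code.**

**Lemma 3** *There are words $C_t\in\{0,1\}^L$, $0\le t<2^{L/2}$, and a polytope $F\subseteq[0,1]^L$ containing them and given by $O(L)$ inequalities, with the following properties.*

*(a) $C_t$ is a linear function, modulo 2, of the binary digits of $t$. Its first $L/2$ coordinates are these digits.*

*(b) A point of $F$ that differs from $C_t$ in at most $\delta L$ coordinates equals $C_t$.*

**Proof:** Let each coordinate pick four of $L/4$ bins, independently and uniformly. For $1\le s\le\delta L$, the probability that the picks of some $s$ coordinates lie in at most $2s$ bins is at most

$$\binom Ls\binom{L/4}{2s}\Big(\frac{8s}{L}\Big)^{4s}\le\Big(\frac{64e^3s}{L}\Big)^s<3^{-s}.$$

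So for some choice of picks, every nonempty set of at most $\delta L$ coordinates meets some bin in exactly one coordinate. Cut the bins into pieces of size at most 16. This preserves the property, and at most $L/4+4L/16=L/2$ pieces are needed.

The words with even sum on every piece form a linear code of dimension at least $L/2$. Passing to a subcode and renumbering the coordinates gives (a).

Let $F$ consist of the points of $[0,1]^L$ whose restriction to each piece is a convex combination of even words. If such a point agrees with $C_t$ on all but one coordinate of a piece, it also agrees on the last one. This gives (b). ∎

**Part II: two counters.** Take words $C_t$, $0\le t<2^m$, which depend linearly on the digits of $t$ and begin with them, and a polytope $F$ in the unit cube containing them. Number the digits $0,\dots,m-1$ from the least significant. The *counter* consists of the triples $(x,x',\lambda)$, where $x,x'\in F$ and $\lambda$ is a probability vector on the digits, such that

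$$\lambda_j\le\min(1-x_j,\ x'_j),\qquad \sum_{i>j}\lambda_i\le\min(x_j,\ 1-x'_j)\qquad(0\le j<m), \tag{2}$$

$$\Big(x_l,\ x'_l,\ \sum_j\lambda_j\,(C_{2^{j+1}-1})_l\Big)\in\operatorname{conv}\{000,011,101,110\}\quad\text{for every }l. \tag{3}$$

For $0\le t\le2^m-2$, *position $t$* is the point $(C_t,C_{t+1},e_j)$, where $j$ is the lowest zero digit of $t$. It lies in the counter, since $C_t\oplus C_{t+1}=C_{2^{j+1}-1}$. The linear function $\mathrm{val}=\sum_{j<m}2^jx_j$ equals $t$ there.

**Lemma 4** *Let $0\le t\le 2^m-2$. A point of the counter with $x=C_t$, or with $x'=C_{t+1}$, is position $t$.*

**Proof:** The lowest zero digit $j$ of $t$ is the lowest nonzero digit of $t+1$. In either case (2) forces $\lambda=e_j$. Two integral entries in (3) determine the third. ∎

The *slow counter* uses the code of Lemma 3. The *fast counter* uses the plain $b$-digit expansions, with $F=[0,1]^b$. They have $O(L)$ and $O(b)$ inequalities respectively.

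**Part III: the states.** Homogenizing the inequalities of a counter gives a cone. Its elements are points of the counter multiplied by a nonnegative *weight*.

For $i\in\mathbb Z_3$ take an element $\xi_i$ of the slow cone, with weight $\theta_i$. For each of the six *colors* $j\in\mathbb Z_3\times\mathbb Z_2$ take an element $\zeta_j$ of the fast cone, with weight $\chi_j$. Require

$$\theta_i=\chi_{(i,0)}+\chi_{(i,1)},\qquad \theta_0+\theta_1+\theta_2=1 .$$

This defines the *base* polytope $Q$. (Equations are always eliminated by substitution.)

The *state* $(t,u)$ is the point of $Q$ where $\xi_t$ is position $t$ and $\zeta_{(t,u)}$ is position $u$, both with weight 1, and all other vectors vanish. Subscripts are reduced modulo 3 and 2, and the reduced pair is the *color of the state*. States are 0/1 points, hence vertices of $Q$. The function

$$\phi=2^b\sum_i\mathrm{val}(\xi_i)+\sum_j\mathrm{val}(\zeta_j)$$

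equals $2^bt+u$ at $(t,u)$.

**Part IV: the locks.** A *lock* $g$ is a pair of affine functions on $Q$, a *load* $f_g\in[0,1]$ and a *signal* $h_g$. For a vector $x$ of weight $\alpha$, write $x[l,1]=x_l$ and $x[l,0]=\alpha-x_l$.

*Register $i$* is the sum of the $x$-part of $\xi_i$ and the $x'$-part of $\xi_{i-1}$. Its weight is $\alpha_i=\theta_i+\theta_{i-1}$. Each of its $2L$ entries $[l,c]$ is the load of a *slow lock*, whose signal is $h_g=3f_g-\alpha_i$.

Each of the $2b$ entries $[l,c]$ of the $x$-part of $\zeta_{(i,\pi)}$ is the load of a *fast lock*. Its signal is $h_g=3(f_g+f_g'+f_g'')-1$. Here $f_g'$ is the entry $[l,c]$ of the $x'$-part of $\zeta_{(i,\pi+1)}$. The term $f_g''$ is $\theta_{i-1}$ if $\pi=c=0$, and is zero otherwise.

At a state every signal is $2$, $-1$ or $0$, and we call the lock *on*, *off* or *idle* accordingly. At $(t,u)$ the situation is as follows.

* In registers $t$ and $t+1$, the locks spelling $C_t$ and $C_{t+1}$ respectively are on and have load 1. The other locks of these registers are off.
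* All locks of register $t+2$ are idle.
* The fast locks spelling $u$ in $\zeta_{(t,u)}$, $u+1$ in $\zeta_{(t,u+1)}$, and $0$ in $\zeta_{(t+1,0)}$ are on. All other fast locks are off.

Locks that are off or idle have load 0.

**Part V: the chains.** A *chain* of the lock $g$ consists of new variables $y_1,\dots,y_W$ with

$$0\le y_s\le y_{s-1}+\epsilon\qquad(1\le s\le W),\qquad y_0:=f_g. \tag{4}$$

*Link* $s$ is *closed* if its left inequality is tight, and *open* if its right inequality is tight. In each of the six colors, give every slow lock one chain and every fast lock $L$ chains. A *bundle* is the set of chains of one color belonging to one fast lock, or to one register. There are $O(b)$ bundles, each with at most $2L$ chains.

For a bundle of color $j$ belonging to the fast lock $g$ we require

$$\frac{f_g}2-\frac1L\sum_{\text{bundle}}y_W\le\omega(1-\chi_j). \tag{5}$$

For a bundle of color $j$ belonging to register $i$ we require

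$$\sum_{\text{bundle}}(y_0-y_W)\le\omega(1-\chi_j),\qquad \sum_{\text{bundle}}(y_0-y_W)\le\omega\alpha_i. \tag{6}$$

We call (5) and (6) the *guards*.

**Part VI: the objective function.** Let $\bar y_g$ be the average of the variables $y_1,\dots,y_W$ over all chains of $g$. Add a variable $z_g$ for each lock and a variable $z_i$ for each register, with

$$z_g\le\bar y_g,\qquad z_g\le h_g, \tag{7}$$

$$z_i\le\sum_{g\text{ in register }i}\bar y_g,\qquad z_i\le3L(1-2\alpha_i). \tag{8}$$

To get a bounded set, bound the sum of all the $z$'s from below by a sufficiently negative number. We maximize

$$\Phi=\phi+\epsilon\Big(\sum_g(2z_g-\bar y_g)+2\sum_iz_i\Big). \tag{9}$$

Finally, relax every inequality other than (4) by a generic positive amount smaller than $\epsilon^2$. Call the resulting polytope $P$.

For small $\epsilon$ all loads on $P$ exceed $-\epsilon$, so no link is both open and closed. The tight inequalities (4) at any point form a triangular system and are linearly independent. Hence the generic relaxation makes $P$ simple, with exactly $\dim P$ tight inequalities at each vertex. Break ties in $\Phi$ by a perturbation so small that the top of each face still maximizes $\Phi$ on it.

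The inequalities of $P$ fall into three classes.

* The *link* inequalities are those in (4). There are $O(bLW)$ of them.
* The *slow* inequalities are those of the three slow cones, together with (7) for slow locks. There are $O(L)$.
* All others are *protected*. There are only $O(b)$.

## 4 Following the algorithm

We first follow one round deterministically. Put $\gamma=\delta/2$ and fix a number $Y<W$.

A vertex $v$ of $P$ is *ready* at the state $\sigma$ if its base part is within $\sqrt\epsilon$ of $\sigma$ and, in every bundle, all but at most $\gamma L$ chains satisfy the following conditions.

* If the lock is on at $\sigma$, the chain has at most $Y$ closed links.
* If the lock is off at $\sigma$ and the chain does not have the color of $\sigma$, it has at least $W-Y$ closed links.

Let $X$ be a set of inequalities tight at $v$. A chain is *blocked* if $X$ contains one of its inequalities $y_s\ge0$. We call $X$ *typical* if it contains no protected inequality and every bundle has at most $\gamma L$ chains of each of the following kinds:

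(T1) chains with more than $Y$ inequalities in $X$;

(T2) blocked chains with at most $Y$ closed links at $v$;

(T3) unblocked chains with at least $W-Y$ closed links at $v$.

**Lemma 5** *The following holds if $\omega$, and then $\epsilon$, are small enough. Let $v$ be ready at $(t,u)$, where $(t,u+1)$ and $(t+1,0)$ are also states. Let $X$ be typical, and let $w$ be the top of the face on which $X$ is tight. Then $w$ is ready at $(t,u+1)$ or at $(t+1,0)$.*

*If, moreover, $X$ contains no slow inequality, then:*

*(i) if no chain of register $t+2$ is blocked, the new state is $(t+1,0)$;*

*(ii) if the new state is $(t,u+1)$, every link of register $t+2$ that is closed at $w$ is held closed by $X$.*

We use Hoffman's bound [9]: the distance from a point to the solution set of a feasible linear system is at most $H$ times its largest violation of the system, where $H$ depends only on the coefficient matrix.

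**Proof:** *Step 1: which states can be reached.* Put $\epsilon=0$, remove the relaxations and the guards, and turn the inequalities of $X$ into equations. Call this polytope $Z$. In $Z$ every chain satisfies $f_g\ge y_1\ge\dots\ge y_W\ge0$, and a blocked chain has $y_W=0$.

For a state $\tau$ define a point $\hat\tau$ with base part $\tau$ as follows. Every chain equals its load before the first link held closed by $X$, and vanishes from that link on. Every $z$ is as large as (7) and (8) allow. Write each guard as $\Delta\le\omega\psi$, where $\psi\ge0$ on $Q$. Call $\tau$ *reachable* if $\hat\tau\in Z$ and $\Delta(\hat\tau)\le0$ for every guard.

Let $\tau$ be $(t,u+1)$ or $(t+1,0)$. The link equations hold at $\hat\tau$. Every fast lock with load 1 at $\tau$ is on at $(t,u)$, so at most $2\gamma L<L/2$ chains in each of its bundles are blocked. Hence $\Delta(\hat\tau)\le0$ in (5).

Since $v$ is close to $(t,u)$, we also know three things.

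* Every slow cone inequality in $X$ is tight at $(t,u)$.
* Of the two inequalities (7), $X$ can contain only the first for a lock that is on, and only the second for a lock that is off.
* A slow lock that is on has no closed link at $v$, since otherwise a left side in (6) would be close to 1 or larger.

It follows that $(t,u+1)$ is reachable.

In passing to $(t+1,0)$, register $t+1$ does not change. The vector $\xi_t$ and register $t$ become zero, which makes all their slow inequalities tight. So $(t+1,0)$ is reachable unless one of the following occurs.

(A) $X$ contains a cone inequality for $\xi_{t+1}$ which is not tight at position $t+1$.

(B) For some lock of register $t+2$, either the lock is on at $(t+1,0)$ and $X$ contains $z_g\le h_g$, or it is off there and $X$ contains $z_g\le\bar y_g$.

(C) Some lock of register $t+2$ that is on at $(t+1,0)$ has a blocked chain.

From now on let $\tau=(t+1,0)$ if none of these occurs, and $\tau=(t,u+1)$ otherwise. We show that $w$ is ready at $\tau$. This also proves (i).

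*Step 2: nothing better is available.* Call a guard *narrow* if $\psi(\tau)=0$. Let $M$ be the set of points of $Z$ with $\phi\ge\phi(\tau)$ and with $\Delta\le0$ for all narrow guards. It contains $\hat\tau$. We claim that every point of $M$ has base part $\tau$.

The color $j$ of $\tau$ differs from that of $(t,u)$. So in a bundle of color $j$, at most $2\gamma L$ of the chains of locks that are off at $(t,u)$ are unblocked.

For a fast lock that is off at $(t,u)$, the narrow guard (5) gives $f_g/2\le2\gamma f_g$, so $f_g=0$. By Lemma 4, the vectors $\zeta_{(t,u)}$, $\zeta_{(t,u+1)}$ and $\zeta_{(t+1,0)}$ are multiples of positions $u$, $u+1$ and $0$. The other three fast vectors vanish, and in particular $\theta_{t+2}=0$.

The terms in (6) are nonnegative on $Z$. So in register $t+1$, all but at most $2\gamma L=\delta L$ of the locks that are off have load zero. By Lemmas 3 and 4, $\xi_t$ and $\xi_{t+1}$ are multiples of positions $t$ and $t+1$.

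The base part is therefore a convex combination of $(t,u)$, $(t,u+1)$ and $(t+1,0)$, on which $\phi$ increases strictly in this order. This proves the claim when $\tau=(t+1,0)$.

Otherwise we must show that the weight $\theta$ of $(t+1,0)$ is zero. In case (A) this is immediate. In case (B) we have either $2\theta=z_g\le\bar y_g\le\theta$ or $0=z_g\le-\theta$. In case (C), the second guard (6) of the bundle containing the blocked chain is narrow, and its left side is at least $\theta$. So $\theta=0$ in every case.

*Step 3: restoring $\omega$ and $\epsilon$.* Let $q\in Z$ satisfy all the guards and $\phi(q)\ge\phi(\tau)$. The functions $\psi$ of the narrow guards vanish on $M$. Hence $q$ violates the system defining $M$ by at most $\omega H'\operatorname{dist}(q,M)$, where $H'$ is a Lipschitz constant for these functions. Hoffman's bound gives

$$\operatorname{dist}(q,M)\le\omega HH'\operatorname{dist}(q,M).$$

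Only finitely many systems occur, and none of them depends on $\omega$. So one small $\omega$ forces $q\in M$ in all cases. The point $\hat\tau$ satisfies all the guards. Thus every maximizer of $\phi$ on $Z$ subject to the guards has base part $\tau$.

The face of $P$ defined by $X$ is nonempty. Its system differs from this one only by $O(\epsilon)$ in the right sides, and $\Phi=\phi+O(\epsilon)$. By Hoffman's bound the two feasible sets are within $O(\epsilon)$ of each other, so $\phi(w)\ge\phi(\tau)-O(\epsilon)$. A second application puts $w$ within $O(\epsilon)$ of one of those maximizers. For small $\epsilon$ its base part is within $\sqrt\epsilon$ of $\tau$.

*Step 4: the records are repaired.* Keep the base part of $w$ fixed. Call a link *free* if neither of its inequalities is in $X$. Subject to $X$, opening all free links of a chain maximizes all its variables simultaneously, and closing them minimizes all its variables.

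Let $g$ be on at $\tau$. Open its free links and raise $z_g$ by the resulting increase in $\bar y_g$. This stays in the face, since $h_g$ is close to 2, while the guards and (8) only gain slack and are not in $X$. Any change would increase (9). So all free links of $g$ are already open at $w$. If $g$ is slow, (6) excludes blocked chains, so all its links are open.

Let $g$ be off at $\tau$, and take a chain of $g$ whose color is not that of $\tau$. Close its free links. The right sides of its guards are $\omega+o(1)$ as $\epsilon\to0$. Their left sides remain at most $o(1)$, because locks that are off have load $o(1)$ and the chains of slow locks that are on are open. The variables $z$ whose bounds involve this chain are negative, so those bounds are slack before and after the change. We stay in the face, and any change would increase (9). So the free links of this chain are already closed at $w$.

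Together with the bound on (T1), this shows that $w$ is ready at $\tau$.

Finally, assume the hypotheses of (ii). Open the free links of a lock $g$ in register $t+2$, leave $z_g$ unchanged, and raise $z_{t+2}$ by the increase in $\bar y_g$. This stays in the face, as $\alpha_{t+2}=o(1)$ and neither inequality (7) is in $X$. Again any change would increase (9). This proves (ii). ∎

It remains to make the random sets $X$ typical. We do so by replacing inequalities with several copies.

**Copies.** Replace an inequality $a(q)\ge0$ of $P$ by

$$a(q)=s_1+\dots+s_N,\qquad s_1,\dots,s_N\ge0 .$$

This is an iterated wedge [13]. It preserves simplicity, and adds $N-1$ to both the dimension and the number of inequalities. The new vertices lie over the old ones, with at most one $s_i$ positive. Break the new ties by a still smaller perturbation.

Say that an inequality of $P$ is *kept* in a round if all its copies are among the $k$ chosen facets. Only a tight inequality can be kept. The chosen face projects onto the face of $P$ defined by the set $X$ of kept inequalities, and its top projects to the top. So we may follow the algorithm in $P$.

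We use negative association of a uniformly random $k$-subset [10]. It implies that if events depend on disjoint sets of elements, and are all increasing or all decreasing, then the probability of their intersection is at most the product of their probabilities.

**Proof of Theorem 1:** The upper bound is Theorem 2. On a cube, at least two rounds are needed from the bottom vertex. By decreasing $c$ we may therefore assume that $k$ is large.

*The parameters.* Define the absolute constants

$$\beta=8^{-1/\gamma},\qquad A=1+\ln(1/\beta),\qquad Y=(A+1)/\beta,\qquad p_0=\beta/Y .$$

Let $R$ be the least positive integer for which

$$p=\prod_{i=0}^{R-1}\frac{k-i}{d-i}\le p_0 .$$

Then $R=O(1)$ and $p_0k/(2d)\le p\le k/d$. Put

$$W=\lceil A/p\rceil,\qquad \mu=\Big\lceil\frac{L}{\log(1/p)}\Big\rceil,\qquad a=3+\Big\lceil\frac{4\log L}{\log(1/p)}\Big\rceil,\qquad b=\lceil\log(a\mu+2)\rceil .$$

Since $\log L\le\log\mu+\log\log(1/p)$, we have $a\le8+4\log\mu$. Thus $b=\Theta(\log2\mu)$ and $a=O(b)$.

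Take $R$ copies of each link inequality, $aR$ copies of each slow inequality and $LR$ copies of each protected inequality. Given the past, a tight link inequality is kept with probability exactly $p$. A slow inequality is kept with probability at most $p^a$, and a protected one with probability at most $p^L$. The total number of inequalities is

$$O(bLW+aL+bL)=O(bLd/k). \tag{10}$$

Put $\Lambda=\log(2+k/\log d)$. For $L\le k$ we have $b=O(\Lambda)$. Indeed, if $k\le\sqrt d$ then $\mu\le1+2k/\log d$, and otherwise $\mu\le d$ and $\Lambda=\Omega(\log d)$.

Let $L$ be the largest multiple of 4 not exceeding $c_0k/\Lambda$, with $c_0$ so small that (10) is at most $d$. Add further copies of one protected inequality until the dimension is exactly $d$. There are now at most $2d$ facets.

*The start.* Consider the face of $P$ where all links of the locks that are on at $(0,0)$ are open, and all other links are closed. It contains a point with base part $(0,0)$. Take a linear function whose unique maximum on $Q$ is $(0,0)$. A vertex of this face maximizing it is ready at $(0,0)$. We start at a vertex lying over it.

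*Rounds are typical.* Condition on the past. A given chain is of kind (T1) with probability at most $Wp/Y\le\beta$. It is of kind (T2) with probability at most $Yp\le\beta$. It is of kind (T3) with probability at most $(1-p)^{W-Y}\le e^{1-A}=\beta$.

For each kind, these events are monotone in the same direction and depend on disjoint sets of facets. So a bundle has more than $\gamma L$ chains of that kind with probability at most $2^{2L}\beta^{\gamma L}=2^{-L}$. There are $O(b)$ bundles and $O(b)$ protected inequalities. Hence $X$ is typical except with probability $O(b)2^{-L}$.

*Waits are short.* Call a block of $a$ consecutive rounds *clean* if no slow inequality is kept in any of them, and no link inequality of a slow lock is kept in all of them. Given the past, a block fails to be clean with probability at most

$$O(aL)\,p^a+O(LW)\,p^a=O(aL)\,p^{a-1}\le p .$$

The last step holds for large $L$, because $p^{(a-3)/2}\le L^{-2}$ and $ap^{(a-1)/2}=O(1)$. So $\mu$ consecutive blocks all fail with probability at most $p^\mu\le2^{-L}$.

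Suppose that a clean block of typical rounds starts at a ready vertex, with slow value $t$ and room for the counters to advance. Then $t$ increases during the block. Indeed, suppose it does not increase in the first $a-1$ rounds. By Lemma 5(ii), a link of register $t+2$ held closed in the last round was held closed in all $a$ rounds. There is no such link, so Lemma 5(i) applies to the last round.

*Conclusion.* Let $T=2^{L/4}$. Except with probability $O(bT2^{-L})\le2^{-L/4}$, the first $T$ rounds are all typical, and any $a\mu$ consecutive rounds among them contain a clean block.

In that event Lemma 5 applies inductively to all $T$ rounds. The fast value stays below $a\mu\le2^b-2$, and the slow value is at most $T\le2^{L/2}-3$, so the required next states always exist. Each of these rounds moves to a strictly better state, so the top is not reached in fewer than $T$ rounds. Since $L=\Omega(k/\Lambda)$, the theorem follows. ∎

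## 5 The earlier paths to lower bounds

The closest results are those of Friedmann, Hansen and Zwick [6, 7], which concern the two ends of the family. They proved lower bounds of $2^{\tilde\Omega(n^{1/4})}$ pivots for Random-Edge and $2^{\tilde\Omega(n^{1/3})}$ pivots for Random-Facet on linear programs. For Random-Edge on abstract cubes see [15, 8]. Recent lower bounds for deterministic rules include ranking-based rules [4] and lookahead of fixed depth in games [17].

None of these results charges only one step for solving a random face of large dimension. In particular, the Random-Facet bounds count the pivots inside the recursion. For $k=1$ the expected number of rounds is only $O(n/d)$.

Simulating a binary counter, delaying its bits by long gadgets that can be reset, and duplicating variables to adjust probabilities are ideas from [6, 7]. Lemma 3 is the standard erasure property of sparse parity-check codes [18, 3], applied to the relaxation of Feldman, Wainwright and Karger [5]. The base polytope uses Balas's description of the convex hull of a union [1]. Bundles, majorities and repeated restoration go back to von Neumann [16].

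What we add is a way to make exact optimization carry out the restoration, through the guards and (9). We also combine a coded counter, which is cheap but may wait, with a short reliable one. This combination is what makes the exponent nearly linear in $k$.

## 6 Open Problems

1. Is $\rho(d,2d,k)=2^{\Theta(k)}$ for all $k\le d/2$? Theorem 1 gives this for $k=O(\log d)$.
2. For $n$ much larger than $d$, is $\rho(d,n,k)=(n/d)^{\Omega(k)}$? Our lower bound makes no use of additional facets.
3. Does a comparable lower bound hold when the feasible polytope is a combinatorial cube?

## 7 Concluding Remarks

1. *Smaller faces.* Suppose that $r=d-k<d/2$ and that $r$ is large. The same construction has $R=O(d/r)$, $p=\Theta(1)$ and $b=O(\log L)$, and (10) becomes $O(bLd/r)$. So random $r$-faces can require $2^{\Omega(r/\log r)}$ rounds with at most $2d$ facets.

2. *The dual picture.* In the dual program, a round keeps the current basis, sets aside $k$ random nonbasic constraints, and solves the remaining problem exactly. Clarkson's sampling algorithms [2] carry more information between rounds, in the form of accumulated constraints or weights. Theorem 1 shows the cost of remembering only the basis. Even when just $\omega(\log d)$ of the constraints are set aside each time, the number of rounds can be superpolynomial.
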